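# On Convergence of Average-Reward Actor-Critic and Option Learning without Ergodicity or Time-Scale Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning based on relative value iteration (RVI) is known to converge in weakly communicating Markov decision processes (MDPs) when it maximizes exactly over a fixed set of actions or options. We study what happens when the options are learned at the same time as their values. We prove that in every finite MDP, if the option learner makes only changes that its current value estimates endorse and does not oscillate too rapidly, then a lower bound on the reward rate of the current policy converges almost surely. If the learner also has no regret against a hierarchical policy, the limit is at least the worst-case reward rate of that policy. In particular, tabular natural actor-critic with an RVI critic attains the optimal reward rate, almost surely and in its last iterate, in every weakly communicating MDP. The actor may be slower than the critic, faster, or in any fixed ratio to it. The results extend to option-critic learning and to arbitrary option discovery procedures followed by an acceptance test. The main tool is a Tauberian theorem, which identifies the limit of the smallest Bellman residual with the growth rate of the smallest value.

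## 1. Introduction

We consider reinforcement learning (RL) in a finite MDP, with the goal of maximizing the long-run reward rate. Most RL methods run two processes together: one estimates the values of the current policy, and the other improves the policy using those unfinished estimates. Sutton and Barto (2018) call this *generalized policy iteration*. It underlies actor-critic methods, as well as hierarchical methods that learn temporally extended actions, or *options* (Sutton et al., 1999; Bacon et al., 2017).

The theory is most complete when improvement means exact maximization over a fixed finite set. This is the case of RVI Q-learning (Abounadi et al., 2001; Wan et al., 2021a). Wan, Yu, and Sutton (2024) proved that it converges in all weakly communicating MDPs, and they obtained corresponding results for the options algorithms of Wan et al. (2021b). Later work gives convergence to a single solution (Yu et al., 2024, 2025), convergence rates (Kar et al., 2026; Saha et al., 2026), and multichain algorithms (Yu and Heidt, 2026). Wan et al. (2024) point out two boundaries of the theory: their options are predefined, and actor-critic methods, which do learn their policies, need restrictive conditions such as ergodicity.

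Those conditions come from the way actor-critic methods are analyzed. One shows that the critic tracks the value function of the current policy, and then analyzes the actor as if evaluation were exact. Tracking is obtained by making the actor asymptotically slower than the critic (Konda and Borkar, 1999; Konda and Tsitsiklis, 2003; Bhatnagar et al., 2009) or by restricting the ratio of their step sizes (Olshevsky and Gharesifard, 2023; Chen and Zhao, 2023). Either way, the critic must forget its past at a rate that is uniform over policies.

A weakly communicating MDP offers no such rate. The actor can approach a policy with several recurrent classes, whose evaluation equation has either no solution or a solution set with several degrees of freedom (Schweitzer and Federgruen, 1978).

This paper gives an analysis that does not use tracking. Our first result concerns any option learner that *improves*, in the sense that each change is at least neutral according to the current estimates. Under a mild bound on the learner's total movement, the smallest Bellman residual converges almost surely, and its limit can be estimated without a model (Theorem 3.1). Our second result shows that this limit is at least the worst-case reward rate of every hierarchical policy against which the learner has no regret (Theorem 3.2).

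These results have three consequences.

- Natural actor-critic is globally optimal in its last iterate in every weakly communicating MDP, without regularization or a restriction on the step-size ratio (Corollary 4.1).
- Option policies and terminations can be learned together with their values, and the reward rate converges to the best worst-case rate available in the option class (Theorem 4.1).
- Any option discovery procedure, convergent or not, can be added through an acceptance test without losing these guarantees (Theorem 4.2).

To our knowledge, these are the first almost-sure optimality guarantees for such algorithms that need neither ergodicity nor a slow actor. The regret condition cannot simply be dropped. Example 3.2 exhibits a learner that improves strictly, becomes greedy at each state infinitely often, and still ends with half the optimal rate.

Several ingredients of our proofs are known. Monotonicity of the smallest residual is due to Odoni (1969) for value iteration, and van der Wal (1981) used it for modified policy iteration. Placing a regret minimizer at each state is the idea of Even-Dar et al. (2009) and Abbasi-Yadkori et al. (2019), who assume uniform mixing. Mirror ascent with incomplete evaluation has been analyzed in discounted problems (Geist et al., 2019; Liu et al., 2025). We remove the reward-rate estimate by a scalar shift, as in Abounadi et al. (2001), and we remove the noise by averaging it, as in Tsitsiklis (1994) and Bravo and Cominetti (2024). The new step is Proposition 5.1. It turns a statement about time averages into one about the last iterate, without assuming mixing or bounded values.

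Section 2 introduces the model. Section 3 presents the algorithmic framework and the main results, and Section 4 specializes them. Section 5 contains the proofs, and Section 6 discusses limitations.

## 2. Background

### 2.1 MDPs with the Average-Reward Criterion

The MDP has finite sets $\mathcal S$ of states and $\mathcal A$ of actions, and its rewards take finitely many values. We write $r_{sa}$ for expected rewards and $p^a_{ss'}$ for transition probabilities. The reward rate of a stationary policy $\pi$ from state $s$ is $r(\pi,s)$.

The MDP is *weakly communicating* if it has one closed communicating class and every other state is transient under all policies. Its optimal reward rate $r_*$ is then the same for all states (Puterman, 1994, Chap. 8). Such an MDP has an optimal stationary policy with a single recurrent class. To obtain one, keep an optimal policy on one of its recurrent classes and act uniformly at random elsewhere.

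Throughout, $\|\cdot\|$ is the max-norm, vector inequalities are componentwise, and a scalar added to a vector is added to each component.

### 2.2 Options and Hierarchical Policies

Let $\mathcal O$ be a finite set of option labels. A *hierarchical policy* is a triple $\omega=(\pi,\beta,\mu)$. While option $o$ is active, actions are drawn from $\pi(\cdot\mid s,o)$. On arrival at $s$, the option terminates with probability $\beta(s,o)$, in which case option $\mu(s)$ is activated. We allow a cost $c\ge0$ for each termination, as in Harb et al. (2018).

We call the elements of $\mathcal I=\mathcal S\times\mathcal A\times\mathcal O$ *entries*. For $q\in\mathbb R^{\mathcal I}$, define

$$
\begin{aligned}
W^{\pi}[q](s,o)&=\sum_a\pi(a\mid s,o)\,q(s,a,o),\\
U^{\pi,\beta}[q](s,o)&=(1-\beta(s,o))\,W^\pi[q](s,o)+\beta(s,o)\Big(\max_{o'}W^\pi[q](s,o')-c\Big),\\
(T^{\pi,\beta}q)(s,a,o)&=r_{sa}+\sum_{s'}p^a_{ss'}\,U^{\pi,\beta}[q](s',o).
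\end{aligned}
$$

The mapping $T^{\pi,\beta}$ is monotone and nonexpansive, and it commutes with the addition of scalars.

Replacing the maximum over $o'$ by the choice $o'=\mu(s)$ gives a function $U_\omega[q]$ and an affine mapping

$$T_\omega q=r_\omega+P_\omega q .$$

Here $P_\omega$ is the transition matrix of the entries visited under $\omega$, and $\|r_\omega\|\le R:=c+\max_{s,a}|r_{sa}|$. We have $T_\omega q\le T^{\pi,\beta}q$, with equality when $\mu$ is greedy with respect to $W^\pi[q]$.

Let $\underline r(\omega)$ be the smallest reward rate of $\omega$, net of termination costs, over all initial entries. It is the minimum of $\nu^\top r_\omega$ over the stationary distributions $\nu$ of $P_\omega$. If the options terminate almost surely, or if there is only one option, it is also the smallest rate over initial states. Since $\nu^\top(T_\omega q-q)=\nu^\top r_\omega$ for every such $\nu$,

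$$\underline r(\omega)\ \ge\ \min_i\,(T_\omega q-q)(i)\qquad\text{for all } q. \tag{2.1}$$

## 3. Convergence of RVI Learning with Learned Options

### 3.1 Algorithmic Framework

The agent maintains a table $Q_n\in\mathbb R^{\mathcal I}$ and options $(\pi_n,\beta_n)$. At step $n\ge1$, an *option learner* inspects $Q_n$ and replaces $(\pi_{n-1},\beta_{n-1})$ by $(\pi_n,\beta_n)$. Write

$$W_n=W^{\pi_n}[Q_n],\qquad U_n=U^{\pi_n,\beta_n}[Q_n],\qquad T_n=T^{\pi_n,\beta_n}.$$

The current hierarchical policy is $\omega_n=(\pi_n,\beta_n,\mu_n)$, where $\mu_n$ is greedy with respect to $W_n$.

The *critic* then selects a set $Y_n$ of state-action pairs. For each $(s,a)\in Y_n$ it observes a transition $(S^{sa}_{n+1},R^{sa}_{n+1})$ and updates, for every $o$,

$$Q_{n+1}(s,a,o)=Q_n(s,a,o)+\alpha_n(s,a)\Big(R^{sa}_{n+1}-f(Q_n)+U_n(S^{sa}_{n+1},o)-Q_n(s,a,o)\Big). \tag{3.1}$$

Here $\alpha_n(s,a)\in[0,1]$. For $(s,a)\notin Y_n$, we set $\alpha_n(s,a)=0$ and leave the entries unchanged. The table, options, and step sizes at step $n$ are measurable with respect to the history $\mathcal F_n$. Given $\mathcal F_n$, each transition follows the law of the MDP.

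With fixed options, (3.1) is an action-conditioned form of intra-option Q-learning. If these options are the primitive actions and $c=0$, it reduces to RVI Q-learning. With a single learned option and $\beta\equiv0$, it is the critic of an actor-critic method.

**Assumption 3.1 (conditions on $f$).** The function $f$ is Lipschitz continuous, and for some $b>0$ we have $f(q+z)=f(q)+bz$ for all vectors $q$ and scalars $z$.

Let $\{\alpha_n\}\subset(0,1]$ be a deterministic reference sequence with $\sum_n\alpha_n=\infty$. We measure time by $t_n=1+\sum_{k<n}\alpha_k$.

**Assumption 3.2 (conditions on step sizes and asynchrony).** There is $\theta>2$ such that:

- (i) $\sum_n\alpha_n^2\,t_n^{2\theta}<\infty$.
- (ii) Almost surely, for every $(s,a)$, we have $\alpha_n(s,a)=O(\alpha_n)$, and the series $\sum_{k\ge n}(\alpha_k(s,a)-\alpha_k)$ converges and is $O(t_n^{-\theta})$.

This is a quantitative form of the partial asynchrony used for RVI Q-learning. Some balance is to be expected, since policy iteration with arbitrarily ordered updates can cycle even in discounted problems (Williams and Baird, 1993).

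**Example 3.1.** Let $\nu_n(s,a)$ count the updates of $(s,a)$ through step $n$, and let $\alpha_n(s,a)=\alpha_{\nu_n(s,a)}$ on $Y_n$. Fix any $A>0$ and a sufficiently large $n_0$. Cases (a) and (b) are the two step-size classes of Yu et al. (2024).

(a) Let $\alpha_n=A/(n+n_0)$. Suppose each $\nu_n(s,a)/n$ tends to a positive limit at a polynomial rate, as it does when the pairs follow a fixed irreducible Markov chain. The local step sizes sum to $A\log\nu_n(s,a)+\text{const}+O(1/n)$, and $t_n\sim A\log n$. Hence Assumption 3.2 holds for every $\theta$.

(b) Let $\alpha_n=A/((n+n_0)\log(n+n_0))$, and suppose only that $\liminf_n\nu_n(s,a)/n>0$. The series in (ii) is $O(1/\log n)$, and $t_n\sim A\log\log n$. Again the assumption holds for every $\theta$. In a communicating MDP, this covers a single trajectory generated by the current options with $\epsilon$-exploration.

(c) If all pairs are updated at every step with $\alpha_n=(n+1)^{-\xi}$, $\xi<1$, the assumption holds whenever $2<\theta<(2\xi-1)/(2-2\xi)$. ∎

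To describe the option learner, we associate two *choice points* with each pair $(s,o)$. At a choice point $x$, the learner holds a probability vector $\sigma_n(x)$ and sees a payoff vector $g_n(x)$:

| Choice point | $\sigma_n(x)$ | $g_n(x)$ |
|---|---|---|
| action | $\pi_n(\cdot\mid s,o)$ | $Q_n(s,\cdot,o)$ |
| termination | $(1-\beta_n(s,o),\ \beta_n(s,o))$ | $(W_n(s,o),\ \max_{o'}W_n(s,o')-c)$ |

Action choices are updated before termination choices. The learner's movement at step $n$ is $v_n=\max_x\|\sigma_n(x)-\sigma_{n-1}(x)\|_1$.

**Assumption 3.3 (conditions on the option learner).**

- (i) For all $n\ge1$ and all $x$, $\langle\sigma_n(x)-\sigma_{n-1}(x),\,g_n(x)\rangle\ge0$.
- (ii) Almost surely, $\sum_{k\le n}v_k=O(t_n^{\theta'})$ for some $\theta'<\theta-1$.

Condition (i) refers to the current estimates, so a permitted change may lower the true reward rate. Condition (ii) allows the options to move far faster than the critic. In Example 3.1(a,b), any polynomial bound suffices. The options need not converge or terminate.

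For a hierarchical policy $\omega$, let $\sigma^\omega(x)$ denote its probability vector at $x$.

**Definition 3.1.** Let $\gamma\ge-1$. Deterministic weights $\{\eta_n\}$ have *speed* $\gamma$ if $\eta_n/(\alpha_nt_n^\gamma)$ is bounded away from $0$ and $\infty$. Put $\Gamma_n=\sum_{k<n}\eta_k$, which tends to infinity. On a given sample path, the learner has *no regret against $\omega$ at speed $\gamma$* if, for some such weights and every $x$,

$$\limsup_{n\to\infty}\ \frac1{\Gamma_n}\sum_{k<n}\eta_k\,\big\langle\sigma^\omega(x)-\sigma_k(x),\,g_k(x)\big\rangle\ \le\ 0 .$$

In applications, $\eta_n$ is the actor's step size. Thus $\gamma=0$ means a single time scale, $\gamma<0$ a slower actor, and $\gamma>0$ a faster one. The classical pair $\alpha_n=1/n$, $\eta_n=1/(n\log n)$ has $\gamma=-1$.

### 3.2 Main Results

Define the model-free estimate

$$\hat r_n=\frac1{t_n}\Big(\min_iQ_n(i)+\sum_{k<n}\alpha_kf(Q_k)\Big).$$

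**Theorem 3.1 (convergence theorem).** *Consider algorithm (3.1) in any finite MDP, under Assumptions 3.1–3.3. Almost surely, there is a finite, sample path-dependent number $r_\infty$ such that*

$$\lim_{n\to\infty}\min_i\,(T_nQ_n-Q_n)(i)\;=\;\lim_{n\to\infty}\hat r_n\;=\;r_\infty\;\le\;\liminf_{n\to\infty}\underline r(\omega_n).$$

**Theorem 3.2 (optimality theorem).** *Under the same assumptions, almost surely, $r_\infty\ge\underline r(\omega)$ for every hierarchical policy $\omega$ that satisfies one of the following:*

- *(i) The learner has no regret against $\omega$ at some speed $\gamma>-1$.*
- *(ii) The learner has no regret against $\omega$ at speed $-1$, and $P_\omega$ has a single recurrent class.*

The hypothesis of Theorem 3.2 concerns time averages of estimated payoffs at separate choice points. Together with Theorem 3.1, it controls the true reward rate of every sufficiently late policy, from every initial condition.

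### 3.3 Improvement Alone Is Not Enough

One might expect the regret condition to be replaceable by the requirement that the policy be made greedy at each state infinitely often. This is false even without noise or asynchrony.

**Example 3.2.** There are two states. At each, the agent can stay with reward $0$, stay with reward $1$, or move to the other state with reward $2$. The MDP is communicating and $r_*=2$. We use one option, $\beta\equiv0$, and synchronous updates.

Suppose the policy moves at state 1, and stays at state 2 with mean reward $\rho\in[0,1)$. It has a single recurrent class and reward rate $\rho$. If the policy is held fixed, then modulo constants (3.1) is a stable linear recursion, and $Q_n$ tends to the following values:

| | stay with reward $r\in\{0,1\}$ | move |
|---|---|---|
| state 1 | $r+2-2\rho$ | $2-\rho$ |
| state 2 | $r-\rho$ | $4-2\rho$ |

Wait until $Q_n$ is close to these values and at least one unit of time has elapsed. Then make two changes. At state 1, stay with mean reward $\rho'=(1+\rho)/2$. At state 2, move, which is the greedy action. Both changes are strict improvements, the first because $\rho'>\rho$.

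The two states have now exchanged roles, and we repeat. Assumption 3.3 holds, and each state is made greedy infinitely often. Yet the reward rates converge to $1$. ∎

Degrees of freedom explain this failure. The policy that stays at both states with reward $1$ has two recurrent classes, so its evaluation equation leaves the difference between the two state values free. The large improvements only move the values back and forth in this direction.

## 4. Specific Learning Algorithms

Each choice point $x$ now has an admissible set $\Sigma_x$ of probability vectors. These sets can restrict an option to certain actions, bound its termination probabilities, or fix it entirely. Let $\Omega$ be the set of hierarchical policies with $\sigma^\omega(x)\in\Sigma_x$ for all $x$. The initial options are admissible.

### 4.1 Actor-Critic and Option-Critic Algorithms

Let each $\Sigma_x$ be compact and convex. At each choice point, use one of the two updates

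$$\sigma_n=\operatorname{Proj}_{\Sigma_x}\big(\sigma_{n-1}+\eta_ng_n\big),\qquad\qquad\sigma_n\ \propto\ \sigma_{n-1}\exp(\eta_ng_n). \tag{4.1}$$

The projection is Euclidean. The second update is componentwise, and it is used only where $\Sigma_x$ is the whole simplex and $\sigma_0(x)>0$.

**Theorem 4.1.** *Let the options be learned by (4.1), with step sizes $\eta_n$ of speed $\gamma\ge-1$. Let Assumptions 3.1 and 3.2 hold with $\theta>\gamma+3$. If $\gamma>-1$, then almost surely*

$$\lim_{n\to\infty}\underline r(\omega_n)=\lim_{n\to\infty}\hat r_n=\sup_{\omega\in\Omega}\underline r(\omega).$$

*The same holds for $\gamma=-1$ if the supremum is approached by policies with a single recurrent class.*

With one unrestricted option and $\beta\equiv0$, the second update in (4.1) is the tabular natural policy gradient (Kakade, 2001). The full algorithm then reads

$$
\begin{aligned}
\pi_n(a\mid s)&\propto\pi_{n-1}(a\mid s)\,e^{\eta_nQ_n(s,a)},\\
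Q_{n+1}(s,a)&=Q_n(s,a)+\alpha_n(s,a)\Big(R^{sa}_{n+1}-f(Q_n)+\sum_{a'}\pi_n(a'\mid S^{sa}_{n+1})\,Q_n(S^{sa}_{n+1},a')-Q_n(s,a)\Big).
\end{aligned}\tag{4.2}
$$

A weakly communicating MDP has an optimal policy with a single recurrent class (Section 2.1). Theorem 4.1 therefore gives the following.

**Corollary 4.1.** *Consider algorithm (4.2) in a weakly communicating MDP, with $\pi_0>0$, with $f$ satisfying Assumption 3.1, and with critic step sizes as in Example 3.1(a) or (b). For actor step sizes of any speed $\gamma\ge-1$, and in particular for $\eta_n=\kappa\alpha_n$ with any $\kappa>0$,*

$$r(\pi_n,s)\to r_*\quad\text{for all } s\in\mathcal S,\ \text{almost surely.}$$

**Remark 4.1.** The conclusion fails for general multichain MDPs, however the policy is evaluated. Suppose one can either stay at a state with reward $1$ or fall irreversibly into a state with reward $0$. Then every strictly positive policy has rate $0$. ∎

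### 4.2 Arbitrary Option Discovery

Many discovery methods do not optimize the main task directly. Examples are subtask learning (Sutton et al., 2023) and random generation. We can use them as sources of proposals.

Let finitely many arbitrary adapted processes each propose an element of $\Sigma_x$, at every step and for every $x$. The sets $\Sigma_x$ need not be convex. Let $\tilde\sigma_n(x)$ be a proposal with the largest payoff, and set

$$\sigma_n(x)=\begin{cases}\tilde\sigma_n(x)&\text{if }\langle\tilde\sigma_n(x)-\sigma_{n-1}(x),\,g_n(x)\rangle\ge1/t_n,\\ \sigma_{n-1}(x)&\text{otherwise.}\end{cases} \tag{4.3}$$

**Theorem 4.2.** *Let Assumptions 3.1 and 3.2 hold with $\theta>4$. Whatever the proposals are, the learner (4.3) satisfies Assumption 3.3, so Theorems 3.1 and 3.2 apply. If one of the proposal processes has no regret against $\omega$ at speed $\gamma$, measured on the payoffs $g_n$, then the learner has no regret against $\omega$ at that speed.*

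For example, suppose one process eventually settles on the options of a policy $\omega$. Then the agent asymptotically earns a rate of at least $\underline r(\omega)$ with its current policy, whatever the other processes propose.

## 5. Convergence Proofs

Section 5.1 reduces (3.1) to a synchronous recursion with summable errors. Section 5.2 proves the Tauberian theorem for such recursions. Sections 5.3 and 5.4 deduce the results stated above. The letter $C$ denotes a finite constant that may depend on the sample path and change from line to line.

### 5.1 Removing Noise and Asynchrony

The learner improves with respect to the noisy table $Q_n$. The first lemma transfers this property to nearby vectors.

**Lemma 5.1.** *Under Assumption 3.3(i), if $q=Q_n-w+z$ for a vector $w$ and a scalar $z$, then*

$$T_nq\ge T_{n-1}q-2v_n\|w\|.$$

**Proof.** Compute the payoff vectors from $q$ and $\pi_n$ instead of $Q_n$ and $\pi_n$. They lie within $\|w\|$ of $g_n(x)+z$. The vector $\sigma_n(x)-\sigma_{n-1}(x)$ has zero sum and $\ell_1$-norm at most $v_n$. Its inner product with the new payoff vector is therefore at least $-v_n\|w\|$.

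For action choices, this gives $W^{\pi_n}[q]\ge W^{\pi_{n-1}}[q]-v_n\|w\|$, and hence

$$U^{\pi_n,\beta_{n-1}}[q]\ge U^{\pi_{n-1},\beta_{n-1}}[q]-v_n\|w\|.$$

For termination choices, it gives $U^{\pi_n,\beta_n}[q]\ge U^{\pi_n,\beta_{n-1}}[q]-v_n\|w\|$. Combining the two inequalities proves the lemma. ∎

Let $z_n=\sum_{k<n}\alpha_kf(Q_k)$. The next lemma does not use Assumption 3.3(ii).

**Lemma 5.2.** *Under Assumptions 3.1, 3.2, and 3.3(i), almost surely, $\|Q_n\|=O(t_n)$ and $\|Q_{n+1}-Q_n\|=O(\alpha_nt_n)$. Moreover, there are vectors $w_n=O(t_n^{1-\theta})$ such that $y_n:=Q_n-w_n+z_n$ satisfies*

$$y_{n+1}=y_n+\alpha_n\big(T_n(y_n+w_n)-y_n\big). \tag{5.1}$$

**Proof.** Put $h_n=T_nQ_n-f(Q_n)-Q_n$ and $B_n=1+\max_{k\le n}\|Q_k\|$. For $i=(s,a,o)$, write $\alpha_n(i)=\alpha_n(s,a)$. Then

$$Q_{n+1}=Q_n+\alpha_nh_n+\zeta_n,\qquad \zeta_n(i)=(\alpha_n(i)-\alpha_n)\,h_n(i)+\alpha_n(i)\,M_{n+1}(i).$$

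Here $M_{n+1}$ has zero conditional mean, and $\|M_{n+1}\|/B_n$ is bounded by a deterministic constant. Also $\|Q_{n+1}-Q_n\|\le C\alpha_nB_n$.

Define $w_0=0$ and $w_{n+1}=(1-\alpha_n)w_n+\zeta_n$. Direct substitution gives (5.1). It remains to prove the bounds.

*Step 1: sums of $\zeta_k$ over unit time.* Let $Z_j=\{k:j\le t_k<j+1\}$. We claim that whenever $m\le n$ both lie in $Z_j$,

$$\Big\|\sum_{k=m}^n\zeta_k\Big\|\le Cj^{-\theta}B_n. \tag{5.2}$$

The martingale $\sum_kt_k^\theta\alpha_k(i)M_{k+1}(i)/B_k$ has almost surely finite predictable quadratic variation by Assumption 3.2, so it converges. On $[m,n]$, the sequence $B_kt_k^{-\theta}$ has supremum and total variation at most $2B_nj^{-\theta}$. Summation by parts gives (5.2) for the martingale part of $\zeta_k$.

For the other part, note that $Q_k$ and $f(Q_k)$ have total variation at most $CB_n$ on $[m,n]$. Lemma 5.1 with $w=0$ gives

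$$T_kQ_k\ge T_{k-1}Q_k\ge T_{k-1}Q_{k-1}-\|Q_k-Q_{k-1}\|.$$

Thus each component of $T_kQ_k$ has total decrease at most $CB_n$. It is also bounded by $R+B_n$, so its total variation is at most $CB_n$. The same then holds for $h_k$. Summation by parts and Assumption 3.2(ii) complete the proof of (5.2).

*Step 2: a relative bound on $w_n$.* We have

$$w_n=\sum_{k<n}\zeta_k\prod_{k<l<n}(1-\alpha_l).$$

The product is nondecreasing in $k$, and it is at most $e^{j+2-t_n}$ for $k\in Z_j$. Summation by parts within each $Z_j$ gives

$$\|w_n\|\le CB_n\sum_{j\le t_n}e^{j-t_n}j^{-\theta}\le Ct_n^{-\theta}B_n. \tag{5.3}$$

*Step 3: growth of the iterates.* By Assumption 3.1,

$$z_{n+1}=(1-b\alpha_n)z_n+\alpha_nf(y_n+w_n).$$

Once $b\alpha_n\le1$, it follows that $|z_{n+1}|\le\max\{|z_n|,\,|f(y_n+w_n)|/b\}$. With $\bar y_n=1+\max_{k\le n}\|y_k\|$, we obtain

$$B_n\le C\Big(\bar y_n+\max_{k\le n}\|w_k\|\Big).$$

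By (5.3), for any $\epsilon>0$ the last maximum is at most a constant plus $\epsilon B_n$. Hence $B_n\le C\bar y_n$.

Since $\|T_nq\|\le R+\|q\|$, equation (5.1) now gives

$$\bar y_{n+1}\le(1+C\alpha_nt_n^{-\theta})\,\bar y_n+R\alpha_n.$$

The series $\sum_n\alpha_nt_n^{-\theta}$ converges, so $\bar y_n=O(t_n)$. Therefore $B_n=O(t_n)$, and all the stated bounds follow. ∎

### 5.2 A Tauberian Theorem for Improving Iterations

The following result is deterministic.

**Proposition 5.1.** *Let $\alpha_n\in(0,1]$ with $\alpha_n\to0$ and $t_n\to\infty$. Let $P_n$ be stochastic $d\times d$ matrices, and let $\|r_n\|\le R$. Suppose $y_n\in\mathbb R^d$ and $u_n:=r_n+(P_n-I)y_n$ satisfy*

$$\|y_{n+1}-y_n-\alpha_nu_n\|\le\epsilon_n,\qquad u_{n+1}\ge u_n+\alpha_n(P_n-I)u_n-\epsilon_n, \tag{5.4}$$

*where $\sum_n\epsilon_n<\infty$. Then $m_n:=\min_iu_n(i)$ converges to a finite limit $m$, and*

$$\lim_{n\to\infty}\frac{\min_iy_n(i)}{t_n}=m .$$

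The difficulty is the upper bound. The entry with the smallest residual can keep changing, so every entry might grow faster than $m$ on average. We rule this out with a potential that penalizes large residuals at many scales at once.

**Proof.** By (5.4), $m_{n+1}\ge m_n-\epsilon_n$. Evaluating $u_n$ at a largest component of $y_n$ gives $m_n\le R$. Hence $m_n$ converges to a finite limit $m$. The first inequality in (5.4) then yields

$$\liminf_n\ \frac{\min_iy_n(i)}{t_n}\ge m\qquad\text{and}\qquad\|y_n\|\le C_0t_n$$

for some constant $C_0$.

*Step 1: the potential.* For $K\ge1$, define

$$\phi_n^K=y_n-K(u_n-m),\qquad\Psi_n(K)=\max_i\phi_n^K(i),\qquad\Delta_n^K=\Psi_n(K)-\phi_n^K\ge0 .$$

For any $L\ge1$, the identity $(P_n-I)y_n=u_n-r_n$ gives

$$-L(P_n-I)u_n=(P_n-I)\phi_n^L+r_n-u_n\le\Delta_n^L+R-u_n .$$

Combining this with (5.4), we get

$$\phi_{n+1}^K\le\Psi_n(K)-\Delta_n^K+\alpha_n\Big[u_n+\frac KL\big(\Delta_n^L+R-u_n\big)\Big]+(1+K)\epsilon_n . \tag{5.5}$$

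The choice $L=K$ gives a bound that always holds:

$$\Psi_{n+1}(K)\le\Psi_n(K)+\alpha_nR+(1+K)\epsilon_n. \tag{5.6}$$

*Step 2: a sharper bound.* Fix an integer $\lambda\ge2$, and let $K\ge\lambda$ and $\alpha_n\le1/4$. Suppose that a single index $i^*$ maximizes $\phi_n^L$ for all $L\in[K/\lambda,\lambda K]$. On this interval, $L\mapsto\Delta_n^L(i)$ is nonnegative and affine, with slope $u_n(i)-u_n(i^*)$. Its nonnegativity at $L=K/2$ gives

$$u_n(i)-u_n(i^*)\le\frac2K\,\Delta_n^K(i),\qquad\text{and hence}\qquad\Delta_n^{\lambda K}(i)\le(2\lambda-1)\,\Delta_n^K(i).$$

With $L=\lambda K$, the bracket in (5.5) is therefore at most

$$(1-1/\lambda)\,u_n(i^*)+R/\lambda+4\Delta_n^K .$$

Since $\alpha_n\le1/4$, the last term is absorbed by $-\Delta_n^K$. Comparing $i^*$ with an index that minimizes $u_n$ gives $u_n(i^*)\le m_n+2\|y_n\|/K$. Consequently,

$$\Psi_{n+1}(K)\le\Psi_n(K)+\alpha_n\Big(m_n+\frac{2\|y_n\|}K+\frac{R-m_n}\lambda\Big)+(1+K)\epsilon_n. \tag{5.7}$$

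*Step 3: averaging over scales.* Fix a horizon $N$, and put

$$K_j=\lambda^jt_N,\qquad\bar\Psi_n=\frac1\lambda\sum_{j=1}^\lambda\Psi_n(K_j).$$

As a function of $K$, $\Psi_n(K)$ is the maximum of $d$ affine functions, so it has fewer than $d$ breakpoints. Each breakpoint lies in at most two of the intervals $(K_{j-1},K_{j+1})$. Thus, at each $n$ with $\alpha_n\le1/4$, the bound (5.7) applies to all but at most $2d$ of the scales $K_1,\dots,K_\lambda$. For the remaining scales we use (5.6).

For $n<N$ and $j\ge1$, we have $\|y_n\|/K_j\le C_0/\lambda$. Hence

$$\bar\Psi_{n+1}\le\bar\Psi_n+\alpha_n\Big(m_n+\frac{C_1}\lambda\Big)+(1+K_\lambda)\epsilon_n, \tag{5.8}$$

where $C_1=2C_0+(2d+1)\sup_n(R-m_n)$ depends on neither $\lambda$ nor $N$.

Let $n_1$ be the first index with $t_{n_1}\ge\sqrt{t_N}$. As $N\to\infty$ with $\lambda$ fixed, we have $K_\lambda\sum_{n\ge n_1}\epsilon_n=o(t_N)$, and

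$$\bar\Psi_{n_1}\le\|y_{n_1}\|+K_\lambda|m_{n_1}-m|=o(t_N).$$

Evaluating each $\phi_N^{K_j}$ at an index that minimizes $u_N$ gives

$$\bar\Psi_N\ge\min_iy_N(i)-K_\lambda|m_N-m|=\min_iy_N(i)-o(t_N).$$

Summing (5.8) from $n_1$ to $N-1$ now yields

$$\limsup_{N\to\infty}\frac{\min_iy_N(i)}{t_N}\le m+\frac{C_1}\lambda .$$

Letting $\lambda\to\infty$ completes the proof. ∎

### 5.3 Proofs of the Main Results

Fix a sample path on which Assumption 3.3(ii) and the conclusions of Lemma 5.2 hold. Let $u_n=T_ny_n-y_n$ and $m_n=\min_iu_n(i)$.

**Proof of Theorem 3.1.** Choosing the policy over options greedily with respect to $y_n$ gives $r_n$ and $P_n$ such that $T_nq\ge r_n+P_nq$ for all $q$, with equality at $y_n$. By (5.1),

$$y_{n+1}=y_n+\alpha_n(u_n+e_n),\qquad\|e_n\|\le\|w_n\|.$$

By Lemma 5.1,

$$
\begin{aligned}
u_{n+1}&\ge r_n+(P_n-I)y_{n+1}-2v_{n+1}\|w_{n+1}\|\\
&=u_n+\alpha_n(P_n-I)(u_n+e_n)-2v_{n+1}\|w_{n+1}\|.
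\end{aligned}
$$

Thus (5.4) holds with $\epsilon_n=2\alpha_n\|w_n\|+2v_{n+1}\|w_{n+1}\|$.

These errors are summable. For the first term, this follows from $\theta>2$. For the second, the indices with $2^l\le t_{n+1}<2^{l+1}$ contribute $O(2^{l(\theta'+1-\theta)})$, and $\theta'<\theta-1$.

Proposition 5.1 now gives $m_n\to r_\infty$ and $\min_iy_n(i)/t_n\to r_\infty$ for a finite $r_\infty$. We have

$$\|(T_nQ_n-Q_n)-u_n\|\le2\|w_n\|\to0\qquad\text{and}\qquad\hat r_n=\frac{\min_i(y_n+w_n)(i)}{t_n}.$$

This proves the two limits in the theorem. Finally, $T_nQ_n=T_{\omega_n}Q_n$, so the inequality follows from (2.1). ∎

**Proof of Theorem 3.2.** Fix $\omega=(\pi,\beta,\mu)$ and the weights from Definition 3.1.

*Step 1: regret in terms of the Bellman mappings.* Let $x$ be the termination choice point of $(s,o)$, and let $D_k=W^\pi[Q_k]-W_k$. Then

$$U_\omega[Q_k](s,o)-U_k(s,o)\le(1-\beta(s,o))\,D_k(s,o)+\beta(s,o)\,D_k(s,\mu(s))+\langle\sigma^\omega(x)-\sigma_k(x),g_k(x)\rangle .$$

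The right side is a fixed nonnegative combination of the regret terms in Definition 3.1. Hence

$$\sum_{k<n}\eta_k(T_\omega Q_k-T_kQ_k)\le o(\Gamma_n).$$

Since $w_k\to0$, we may replace $Q_k$ by $y_k$. Define the nonnegative vectors

$$G_n=\sum_{k<n}\alpha_k(u_k-m_k),\qquad E_n=\sum_{k<n}\eta_k(u_k-m_k),\qquad F_n=\sum_{k<n}\eta_kG_k .$$

As $m_k\to r_\infty$, the regret bound becomes

$$\Gamma_nr_\omega+(P_\omega-I)\sum_{k<n}\eta_ky_k\ \le\ r_\infty\Gamma_n+E_n+o(\Gamma_n). \tag{5.9}$$

We will show that $E_n=o(\Gamma_n)$ on a recurrent class of $P_\omega$.

*Step 2: preliminary estimates.* The sequence $G_n$ is nondecreasing, and by (5.4) the difference $y_n-G_n-\sum_{k<n}\alpha_km_k$ is bounded. Therefore $G_n=O(t_n)$, and Proposition 5.1 gives

$$\min_iG_n(i)=o(t_n). \tag{5.10}$$

Let $k_l$ be the first index with $t_{k_l}\ge2^{l+1}$. Grouping the indices by dyadic ranges of $t_k$ gives, for large $n$,

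$$E_n\le C\sum_{2^l\le t_n}2^{\gamma l}\,G_{\min(n,k_l)},\qquad C^{-1}\Gamma_n\le\sum_{2^l\le t_n}2^{(\gamma+1)l}\le C\Gamma_n. \tag{5.11}$$

In particular, $E_n=O(\Gamma_n)$ and $\Gamma_n=o(t_n^{\gamma+2})$.

*Step 3: slow growth spreads along $P_\omega$.* Let $j_n$ minimize $G_n$. For $k<n$, we have $G_k(j_n)\le\min\{G_n(j_n),Ct_k\}\le C\sqrt{G_n(j_n)\,t_k}$. By (5.10),

$$F_n(j_n)\le C\sqrt{G_n(j_n)}\ t_n^{\gamma+3/2}=o(t_n^{\gamma+2}).$$

Since $(P_\omega-I)(y_k-G_k)$ is bounded, (5.9) implies $P_\omega F_n\le F_n+O(\Gamma_n)$. As $F_n\ge0$, whenever $P_\omega(i,i')>0$ we have

$$F_n(i')\le\frac{F_n(i)+O(\Gamma_n)}{P_\omega(i,i')}.$$

Every entry accessible from $j_n$ can be reached in fewer than $|\mathcal I|$ transitions. Hence $F_n=o(t_n^{\gamma+2})$ uniformly on these entries, which include a recurrent class of $P_\omega$.

Apply this conclusion at the first index $N$ with $t_N\ge2t_n$. Monotonicity of $G$ gives

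$$F_N\ge G_n\sum_{n\le k<N}\eta_k\ge C^{-1}t_n^{\gamma+1}G_n.$$

We obtain recurrent classes $\mathcal C_n$ of $P_\omega$ such that

$$\max_{i\in\mathcal C_n}G_n(i)=o(t_n). \tag{5.12}$$

*Step 4: conclusion.* In case (ii), $\mathcal C_n$ does not depend on $n$. Then (5.11) and (5.12) give $E_n=o(\Gamma_n)$ on this class.

In case (i), choose $0<\delta<\min\{1,\gamma+1\}$. For $i\in\mathcal C_n$, insert $G_{\min(n,k_l)}(i)\le C\,G_n(i)^\delta\,2^{l(1-\delta)}$ into (5.11). This gives

$$E_n(i)\le C\,G_n(i)^\delta\,t_n^{\gamma+1-\delta}=o(\Gamma_n).$$

In either case, multiply (5.9) by the stationary distribution of $P_\omega$ supported on $\mathcal C_n$. The term containing $P_\omega-I$ vanishes, leaving $\underline r(\omega)\,\Gamma_n\le r_\infty\Gamma_n+o(\Gamma_n)$. ∎

### 5.4 Convergence of the Specific Algorithms

**Proof of Theorem 4.1.** Fix a choice point. Each update in (4.1) maximizes $\eta_n\langle\sigma,g_n\rangle-\mathsf D(\sigma,\sigma_{n-1})$ over $\Sigma_x$. Here $\mathsf D$ is half the squared Euclidean distance or the Kullback–Leibler divergence, respectively. Comparing $\sigma_n$ with $\sigma_{n-1}$ gives

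$$C^{-1}\|\sigma_n-\sigma_{n-1}\|_1^2\le\mathsf D(\sigma_n,\sigma_{n-1})\le\eta_n\langle\sigma_n-\sigma_{n-1},g_n\rangle .$$

This proves Assumption 3.3(i), so $\|g_n\|=O(t_n)$ by Lemma 5.2. The same inequality then gives $v_n=O(\eta_nt_n)$. Thus Assumption 3.3(ii) holds with $\theta'=\gamma+2$.

For every $\sigma\in\Sigma_x$, the three-point inequality (Chen and Teboulle, 1993) states that

$$\eta_n\langle\sigma-\sigma_n,g_n\rangle\le\mathsf D(\sigma,\sigma_{n-1})-\mathsf D(\sigma,\sigma_n).$$

The right side telescopes, and $\mathsf D(\sigma,\sigma_0)<\infty$. The learner therefore has no regret against any $\omega\in\Omega$. Theorem 3.2 gives $r_\infty\ge\sup_{\omega\in\Omega}\underline r(\omega)$. Since $\omega_n\in\Omega$, Theorem 3.1 completes the proof. ∎

**Proof of Theorem 4.2.** Assumption 3.3(i) holds by construction. By Lemma 5.2, $\|Q_n\|=O(t_n)$, and the total variation of $Q_0,\dots,Q_n$ is $O(t_n^2)$.

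At an action choice point, $\langle\sigma_k,g_k\rangle$ changes only through changes of $g_k$ and through accepted gains. The accepted gains up to step $n$ therefore sum to $O(t_n^2)$. It follows that $W_0,\dots,W_n$ also has total variation $O(t_n^2)$, so the same argument applies to termination choice points.

Each accepted gain is at least $1/t_n$, so there are $O(t_n^3)$ acceptances. Thus Assumption 3.3(ii) holds with $\theta'=3$.

Finally, the payoff of $\sigma_k(x)$ is at least that of every proposal minus $1/t_k$. Since $\sum_{k<n}\eta_k/t_k=o(\Gamma_n)$, the statement about regret follows. ∎

## 6. Conclusions and Discussion

We have shown that an RVI critic can support the simultaneous learning of policies and options without ever evaluating them accurately. Improvement makes the smallest Bellman residual converge. The absence of regret makes the values grow at the optimal rate. Proposition 5.1 shows that these two quantities coincide. Natural actor-critic thereby covers the whole class of weakly communicating MDPs, and intra-option learning no longer needs predefined options.

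The results have several limits. They are tabular and asymptotic, and they concern reward rates: we do not prove that $Q_n$ or the options converge. Assumption 3.2 asks for a rate of balance between the update clocks, which Wan et al. (2024) do not need for fixed options. Our actors read a table of action values, so actors driven directly by sampled temporal-difference errors need a further argument. The same is true of inter-option updates, where duration estimates become stale as the options change. Finally, when option parameters are shared across states, a gradient step need not improve every choice point. The acceptance test (4.3) restores improvement, but only by storing the accepted choices separately.

## References

Y. Abbasi-Yadkori, P. Bartlett, K. Bhatia, N. Lazic, C. Szepesvári, and G. Weisz. POLITEX: Regret bounds for policy iteration using expert prediction. *ICML*, 2019.

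J. Abounadi, D. Bertsekas, and V. S. Borkar. Learning algorithms for Markov decision processes with average cost. *SIAM J. Control Optim.*, 2001.

P.-L. Bacon, J. Harb, and D. Precup. The option-critic architecture. *AAAI*, 2017.

S. Bhatnagar, R. S. Sutton, M. Ghavamzadeh, and M. Lee. Natural actor-critic algorithms. *Automatica*, 2009.

M. Bravo and R. Cominetti. Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds. *SIAM J. Control Optim.*, 2024.

G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.*, 1993.

X. Chen and L. Zhao. Finite-time analysis of single-timescale actor-critic. *NeurIPS*, 2023.

E. Even-Dar, S. M. Kakade, and Y. Mansour. Online Markov decision processes. *Math. Oper. Res.*, 2009.

M. Geist, B. Scherrer, and O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.

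J. Harb, P.-L. Bacon, M. Klissarov, and D. Precup. When waiting is not an option: Learning options with a deliberation cost. *AAAI*, 2018.

S. M. Kakade. A natural policy gradient. *NeurIPS*, 2001.

A. Kar, S. Chandak, R. Singh, and S. Bhatnagar. $O(1/n)$ convergence rate for RVI Q-learning. arXiv:2611.07676, 2026.

V. R. Konda and V. S. Borkar. Actor-critic-type learning algorithms for Markov decision processes. *SIAM J. Control Optim.*, 1999.

V. R. Konda and J. N. Tsitsiklis. On actor-critic algorithms. *SIAM J. Control Optim.*, 2003.

J. Liu, W. Li, and K. Wei. On the convergence of policy mirror descent with temporal difference evaluation. Preprint, 2025.

A. R. Odoni. On finding the maximal gain for Markov decision processes. *Oper. Res.*, 1969.

A. Olshevsky and B. Gharesifard. A small gain analysis of single timescale actor critic. *SIAM J. Control Optim.*, 2023.

M. L. Puterman. *Markov Decision Processes.* Wiley, 1994.

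K. Saha, A. Deb, A. Jonsson, and D. Basu. Non-asymptotic convergence of average-reward Q-learning with options. arXiv:2610.20347, 2026.

P. J. Schweitzer and A. Federgruen. The functional equations of undiscounted Markov renewal programming. *Math. Oper. Res.*, 1978.

R. S. Sutton and A. G. Barto. *Reinforcement Learning: An Introduction*, 2nd ed. MIT Press, 2018.

R. S. Sutton, D. Precup, and S. Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artif. Intell.*, 1999.

R. S. Sutton, M. C. Machado, G. Z. Holland, D. Szepesvari, F. Timbers, B. Tanner, and A. White. Reward-respecting subtasks for model-based reinforcement learning. *Artif. Intell.*, 2023.

J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Mach. Learn.*, 1994.

J. van der Wal. *Stochastic Dynamic Programming.* Mathematical Centre Tracts 139, 1981.

Y. Wan, A. Naik, and R. S. Sutton. Learning and planning in average-reward Markov decision processes. *ICML*, 2021a.

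Y. Wan, A. Naik, and R. S. Sutton. Average-reward learning and planning with options. *NeurIPS*, 2021b.

Y. Wan, H. Yu, and R. S. Sutton. On convergence of average-reward Q-learning in weakly communicating Markov decision processes. arXiv:2408.16262, 2024.

R. J. Williams and L. C. Baird. Analysis of some incremental variants of policy iteration. Technical Report NU-CCS-93-11, Northeastern University, 1993.

H. Yu and I. Heidt. Average-reward reinforcement learning for multichain MDPs: A hierarchical decomposition approach. arXiv:2610.10326, 2026.

H. Yu, Y. Wan, and R. S. Sutton. Asynchronous stochastic approximation with applications to average-reward reinforcement learning. arXiv:2409.03915, 2024.

H. Yu, Y. Wan, and R. S. Sutton. Average-reward reinforcement learning in semi-Markov decision processes via relative value iteration. arXiv:2512.06218, 2025.
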